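\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\thk}{\operatorname{th}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\crps}{\operatorname{CRPS}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Every in-sample calibrated distributional regression\\ can be conformalized under stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For exchangeable data, a distributional regression procedure that is calibrated in-sample generates a band of distribution functions containing a forecast that is calibrated out-of-sample. We prove that exchangeability can be replaced by stationarity, with no mixing condition, no error term and no randomization of the band. The result holds for every procedure and for all the usual notions of calibration, including isotonic calibration and auto-calibration of the entire predictive distribution. It gives versions of conformal binning and conformal isotonic distributional regression whose expected width tends to zero for every stationary process. We also construct a randomized band that contains an auto-calibrated forecast at every sample size $n$ and converges, for every ergodic process, to the conditional law of the outcome given the whole past. Finally, we show that such guarantees have a large worst-case cost. Without covariates, the minimax expected thickness is $1/2+O(1/n)$, whereas $1/(n+1)$ is attainable under exchangeability. For auto-calibration, the minimax area of the band lies between $c/(\log n)^8$ and $C/\log n$.
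\end{abstract}

\section{Introduction}

A probabilistic forecast for a real-valued outcome $Y$ is a distribution function (CDF) $F$. Users can rely on all of its probabilities at once if the conditional law of $Y$ given $F$ is $F$ itself. This property is called auto-calibration. It is the strongest of a hierarchy of notions, at the bottom of which lies the marginal coverage of prediction intervals.

Conformal methods provide calibration guarantees by issuing a set of forecasts. Examples are conformal predictive systems \citep{Vovk19} and Venn predictors \citep{VP14,LA25}. \citet{Allen25} identified a general principle for predictive distributions. If a procedure is calibrated on its own training sample, then refitting it with every candidate value of the new outcome produces a band that contains a calibrated forecast. Applied to binning and to isotonic distributional regression \citep[IDR;][]{HZG21}, this gives guarantees of auto-calibration and isotonic calibration.

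The principle requires exchangeable data. However, forecasts for weather, hospital demand or economic variables are made along a time series, for which stationarity is the natural symmetry. \citet{JZ26} extend the principle to non-exchangeable data when the probability of each observation being the test case is known, or lies in a known confidence region. For a series with unknown dependence, these probabilities are not available. Other work on dependent data mainly concerns the coverage of prediction sets, and bounds its error in terms of the strength of the dependence \citep{CWZ18,BCRT23,Oliveira24,BP26,ZCW26}. Online methods need no distributional assumption, but their guarantees are approximate and concern averages over time \citep{FV98,GC21}. The closest of these produce binary forecasts that lie near a sequence that is calibrated in hindsight \citep{QZ24,ACRS25}, in the sense of \citet{BGHN23}. We know of no exact finite-sample guarantee of auto-calibration or isotonic calibration for predictive distributions under stationarity alone.

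In this paper, we show that the principle of \citet{Allen25} holds in full under stationarity. The obstacle is that the newest case of a time series is not a typical member of the sample that ends with it. It is, however, a typical member of its block in any shift-invariant partition of time. That block usually extends into the future, so its fit is unknown when the band is issued. The key observation is that the partition can be chosen afterwards, working backwards in time. For this it suffices that every time point ends \emph{some} window whose in-sample fit lies within the bands issued during that window. The forecaster can enforce this condition using only past data. The backward construction adapts the covering argument behind the maximal ergodic lemma, as used by \citet{KW82}.

Section \ref{sec:main} contains this result. In Section \ref{sec:examples}, we apply it to binning and IDR, and we construct an auto-calibrated system that is asymptotically as accurate as any given forecaster. Section \ref{sec:limits} establishes limits on the thickness that apply to every valid system, and Section \ref{sec:disc} lists what remains open. All theorems are proved in Appendix \ref{app:proofs}.

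\section{Conformalizing probabilistic predictions for time series}\label{sec:main}

\subsection{Calibration and distributional regression procedures}

Let $F$ be a random CDF, $Y\in\R$ an outcome, and $X$ a covariate in a Polish space $\mathcal X$. Each notion of calibration in \citet{Allen25} can be written as
\begin{equation}\label{eq:tests}
\E\,\psi(F,X,Y)\le 0\quad\text{for all }\psi\in\Psi,
\end{equation}
for a family $\Psi$ of bounded measurable functions. The families are as follows, where $y\in\R$, $\alpha\in(0,1)$, $q_\alpha=\inf\{y:F(y)\ge\alpha\}$, and $B$ ranges over Borel sets.
\begin{itemize}
\item \emph{Auto-calibration:} $\pm(F(y)-\one\{Y\le y\})\one\{F\in B\}$.
\item \emph{Threshold calibration:} $\pm(F(y)-\one\{Y\le y\})\one\{F(y)\in B\}$.
\item \emph{Isotonic calibration:} the functions for threshold calibration, and $(F(y)-\one\{Y\le y\})\one\{F\in U\}$ for Borel sets $U$ that are upper sets in the stochastic order.
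\item \emph{Quantile calibration:} $(\one\{Y<q_\alpha\}-\alpha)\one\{q_\alpha\in B\}$ and $(\alpha-\one\{Y\le q_\alpha\})\one\{q_\alpha\in B\}$.
\item \emph{Probabilistic calibration:} $\one\{F(Y)\le\alpha\}-\alpha$ and $\alpha-\one\{F(Y-)<\alpha\}$.
\end{itemize}
Auto-calibration implies isotonic calibration, which implies threshold and quantile calibration \citep{AZ23}.

A \emph{procedure} $G$ assigns a CDF $G_x^{Q}$ to every empirical distribution $Q$ on $\mathcal X\times\R$ and every covariate value $x$ that occurs in $Q$. It satisfies an inequality in \eqref{eq:tests} \emph{in-sample} if the inequality holds for $(X,Y)\sim Q$ and $F=G_X^Q$, for every $Q$. Binning, which returns the empirical CDF of the outcomes in the bin of $x$, is auto-calibrated in-sample. IDR, for which $1-G^Q_x(y)$ is the increasing least squares fit to $\one\{Y>y\}$, is isotonically calibrated in-sample \citep{AZ23,Allen25}.

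\subsection{Predictive systems}

A \emph{predictive system} $\Pi$ is the band between two increasing functions $\Pi^\ell\le\Pi^u$ from $\R$ to $[0,1]$, with $\Pi^\ell(-\infty)=0$ and $\Pi^u(\infty)=1$. We write $F\in\Pi$ if $\Pi^\ell\le F\le\Pi^u$. The \emph{envelope} of a family of CDFs is the band between their pointwise infimum and supremum, and the \emph{trivial} band has $\Pi^\ell=0$ and $\Pi^u=1$. The \emph{thickness} $\thk(\Pi)$ is the infimum of all $\varepsilon$ such that $\Pi^u-\Pi^\ell\le\varepsilon$ outside a finite set. For outcomes in $[0,1]$, we also use
\[
\area(\Pi)=\int_0^1\big(\Pi^u(y)-\Pi^\ell(y)\big)\diff y.
\]

Throughout, $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is a strictly stationary process. The covariate may include lagged outcomes, or the output of a model that is refitted on a rolling window. Procedures and rules are assumed to be (universally) measurable.

\begin{defn}
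A \emph{rule with memory $n$} is a map from $(Z_{t-n},\dots,Z_{t-1},X_t)$ to a predictive system $\Pi_t$, the same for all $t$. A \emph{randomized} rule may also use a seed that is independent of the data. A rule is \emph{valid} for a notion of calibration if, for every stationary process, there is a random CDF $F^*$ that is calibrated for $Y_0$ and satisfies $F^*\in\Pi_0$ almost surely.
\end{defn}

The forecast $F^*$ may be defined on an extended probability space. As in the exchangeable theory, it is not known at the time of forecasting. Its existence is a property of the joint law of the band and the outcome.

\subsection{Calibration in a window leads to calibration out-of-sample}

For a finite interval $I$ of time points, let $\Ph_I$ be the empirical distribution of $(Z_s)_{s\in I}$, and write $G_s^I=G^{\Ph_I}_{X_s}$. We call $I$ \emph{covered} by a rule $\Pi$ if $G^I_s\in\Pi_s$ for all $s\in I$. Our main result states that one covered window ending at the present is enough.

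\begin{thm}\label{thm:main}
Let $(Z_t)$ be stationary, $G$ a procedure, $\Pi$ a rule and $m\in\mathbb N$. Suppose that there is a measurable function $k$ of the data, with values in $\{0,\dots,m\}$, such that $[-k,0]$ is almost surely covered. Then $\Pi_0$ contains a random CDF $F^*$ such that
\[
\E\,\psi(F^*,X_0,Y_0)\le0
\]
for every bounded measurable $\psi$ for which $G$ satisfies this inequality in-sample. In particular, if $G$ is probabilistically, threshold, quantile, isotonically or auto-calibrated in-sample, then $F^*$ has the same property as a forecast for $Y_0$.
\end{thm}

Any rule $B$ with memory $n_0$ can be enlarged so that the hypothesis always holds. For a candidate outcome $y'$, replace $Y_t$ by $y'$ and find the longest window $I=[t-k,t]$, $0\le k\le m$, such that
\begin{equation}\label{eq:check}
G^I_s\in B_s\quad\text{for all }s\in I\setminus\{t\}.
\end{equation}
The window $\{t\}$ always qualifies. Let $G_{t,y'}$ be the resulting fit at $X_t$, and define
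\begin{equation}\label{eq:conf}
\Pi_t^\ell(y)=\min\Big\{B_t^\ell(y),\ \inf_{y'}G_{t,y'}(y)\Big\},\qquad
\Pi_t^u(y)=\max\Big\{B_t^u(y),\ \sup_{y'}G_{t,y'}(y)\Big\}.
\end{equation}
This joins the proposed band $B_t$ to the conformal band of \citet{Allen25}, computed on a window that is selected in the manner of \citet{Lepski91}.

\begin{cor}\label{cor:conf}
For every $B$ and $G$, the rule \eqref{eq:conf} has memory $n_0+m$ and is valid for each notion of calibration that $G$ satisfies in-sample.
\end{cor}

\begin{proof}
Since $B_s\subseteq\Pi_s$ for all $s$, the window selected for $y'=Y_0$ is covered. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{exmp}\label{ex:ecdf}
Let $E_t$ be the empirical CDF of $Y_{t-m},\dots,Y_{t-1}$, and let $r=\sqrt{(\log m)/m}$. If $\|E_s-E_t\|_\infty\le2r$ for all $s\in[t-m+1,t]$, issue the band $E_t\pm(2r+1/m)$, truncated to $[0,1]$. Otherwise issue the trivial band. In the first case $[t-m+1,t]$ is covered, because its empirical CDF is within $1/m$ of $E_t$. In the second case $\{t\}$ is covered. The band therefore contains an auto-calibrated forecast for every stationary process. For iid data, the Dvoretzky--Kiefer--Wolfowitz inequality shows that the trivial band has probability at most $2/m$, so the expected thickness is at most $4r+4/m$.
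\end{exmp}

\begin{rem}[Prediction intervals]
The interval $C_\alpha$ from the $\alpha/2$-quantile of $\Pi_0^u$ to the $(1-\alpha/2)$-quantile of $\Pi_0^\ell$ contains the corresponding central interval of $F^*$. Hence $\prob(Y_0\in C_\alpha)\ge1-\alpha$ if $G$ is quantile calibrated, and $\prob(Y_0\in C_\alpha\mid F^*)\ge1-\alpha$ if $G$ is auto-calibrated.
\end{rem}

\begin{rem}[Multivariate outcomes]
The proof of Theorem \ref{thm:main} uses neither the order of $\R$ nor the shape of the sets $\Pi_t$. It therefore applies to sets of distributions on any Polish outcome space. Forecasts with lead time $h$ are handled by using every $h$-th case.
\end{rem}

\begin{rem}[In-sample calibration is necessary]\label{rem:converse}
Repeating any data set $z_1,\dots,z_N$ periodically, with a uniformly random phase, gives a stationary process. Consequently, for any valid rule with memory $n$, there are randomized forecasts that are calibrated in-sample on $z_1,\dots,z_N$ and lie in the issued bands at all times $t>n$.
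\end{rem}

\section{Examples of predictive systems}\label{sec:examples}

\subsection{Conformal binning and conformal IDR}\label{sec:binidr}

The radius in Example \ref{ex:ecdf} suits independent data, and strong dependence would often trigger the trivial band. We now let the radius adapt to the series. Suppose that $X_t$ is real-valued, for instance a point forecast or a cluster label. Let $d(P,Q)$ be the supremum of $|P(C)-Q(C)|$ over all sets $C=J\times(y,\infty)$, where $J$ is an interval and $y\in[-\infty,\infty)$.

Let $n\ge5$, $m=\lfloor n/5\rfloor$, and fix $A_*\ge1$. Define $A_t$ as the smallest of the numbers $A_*,2A_*,4A_*,\dots$ such that
\begin{equation}\label{eq:A}
|I|\,d(\Ph_I,\Ph_{I'})^2\le A_t\quad\text{for all nonempty intervals }I\subseteq I'\subseteq[t-4m,t-1]\text{ with }|I'|\le2m.
\end{equation}
Thus $A_t$ is an observed variance inflation factor. We say that there is an \emph{alarm} at $t$ if $A_t>A_{t-1}$. Let $\sigma_t\in[-\infty,t]$ be the time of the latest alarm, and set
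\[
a_t=\min\{m,t-\sigma_t\},\qquad r_t=3\sqrt{A_t/a_t}.
\]
We define $\Pi_t$ as the envelope of
\begin{equation}\label{eq:robust}
\big\{G^Q_{X_t}:\ Q\text{ is an empirical distribution in which $X_t$ occurs, and }d(Q,\Ph_{[t-a_t,t-1]})\le r_t\big\}.
\end{equation}
If $a_t=0$, then $r_t=\infty$ and the constraint on $d$ is dropped. This rule has memory $n$ and is not randomized.

\begin{thm}\label{thm:binidr}
For every procedure $G$, the rule \eqref{eq:robust} is valid for each notion of calibration that $G$ satisfies in-sample. Let $W_n=\E\thk(\Pi_0)$ if $G$ is binning with $K$ fixed intervals as bins, and let $W_n=\sup_y\E(\Pi_0^u(y)-\Pi_0^\ell(y))$ if $G$ is IDR.
\begin{enumerate}
\item[(i)] If $A_*=o(n)$, then $W_n\to0$ for every stationary process.
\item[(ii)] If $A_*=800\log n$ and the data are iid, then $W_n\le CK(\log n/n)^{1/2}$ for binning and $W_n\le C(\log n/n)^{1/4}$ for IDR.
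\end{enumerate}
\end{thm}

Here and below, $c$ and $C$ are positive absolute constants, and we have not optimized numerical values. For IDR, the width is measured at a fixed threshold, as in \citet{Allen25}, who bound it by $14n^{-1/6}$ for exchangeable data.

\begin{rem}[Accuracy]
In-sample optimality also transfers through Theorem \ref{thm:main}. Let $H_x$ be any fixed forecast that is constant on the bins, or that is stochastically increasing in $x$ in the case of IDR. The fit has an in-sample Brier score no larger than that of $H$ at every threshold, so the same holds for $F^*$ out-of-sample. Hence the expected Brier score of any CDF in $\Pi_0$ exceeds that of $H$ by at most $2W_n$.
\end{rem}

\subsection{Auto-calibration for an arbitrary forecaster}

Suppose now that the covariate determines a predictive CDF $F_t=f(X_t)$, produced by an arbitrary model. We take outcomes and forecasts on $[0,1]$; real outcomes can be mapped there by a fixed increasing transformation. Accuracy is measured by the continuous ranked probability score, $\crps(F,y)=\int_0^1(F(z)-\one\{y\le z\})^2\diff z$.

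\begin{thm}\label{thm:blackbox}
For every $f$ and $n\ge2$, there is a randomized rule with memory $n$ that is valid for auto-calibration and satisfies
\[
\E\area(\Pi_0)\le\frac{C}{\log n},\qquad \E\crps(H,Y_0)\le\E\crps(F_0,Y_0)+\frac{C}{\log n}
\]
for every stationary process and every random CDF $H\in\Pi_0$.
\end{thm}

The rule is a binning procedure with bins chosen online. It refines the values of $F_t$ as in the calibeating method of \citet{FH23}, using the approachability argument of \citet{Blackwell56}. Our contribution to this theorem is the passage from approximate calibration on average to exact calibration at a given time.

\begin{cor}\label{cor:universal}
There are randomized rules with memory $n$, each valid for auto-calibration, with the following property. If $(Z_t)$ is stationary and ergodic, and $F^\circ$ is the conditional CDF of $Y_0$ given $X_0,Z_{-1},Z_{-2},\dots$, then
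\[
\E\int_0^1\big(|\Pi_0^\ell(y)-F^\circ(y)|+|\Pi_0^u(y)-F^\circ(y)|\big)\diff y\to0\quad\text{as }n\to\infty.
\]
\end{cor}

In comparison, the universal predictive systems of \citet{Vovk22} guarantee probabilistic calibration for iid data.

\section{Limits on the thickness}\label{sec:limits}

Without covariates, conformal binning has thickness $1/(n+1)$ for all exchangeable data. Theorem \ref{thm:binidr} offers no such uniform bound, and the bound in Theorem \ref{thm:blackbox} decreases slowly. Both features are unavoidable.

\begin{thm}\label{thm:limits}
Suppose that there are no covariates, that outcomes lie in $[0,1]$, and that $n\ge2$. Below, infima are over valid randomized rules with memory $n$, and suprema are over stationary processes.
\begin{enumerate}
\item[(i)] For each of quantile calibration, isotonic calibration and auto-calibration,
\[
\frac12\le\inf\,\sup\,\E\thk(\Pi_0)\le\frac12+\frac1{2(n+1)}.
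\]
\item[(ii)] For auto-calibration,
\[
\frac{c}{(\log n)^8}\le\inf\,\sup\,\E\area(\Pi_0)\le\frac{C}{\log n}.
\]
\end{enumerate}
\end{thm}

The two lower bounds have a common cause. An auto-calibrated forecast averages the outcomes at all times when it is used, and on average half of those outcomes have not yet been observed. Part (i) shows in particular that unmodified conformal binning is not valid under stationarity. Part (ii) shows that a uniform area of $\varepsilon$ requires at least $\exp(c\varepsilon^{-1/8})$ observations, even if no accuracy is demanded.

The process used for part (ii) is indexed by a tree. This idea comes from lower bounds for swap regret \citep{DDFG24,PR24} and for high-dimensional online calibration \citep{Peng25,FGMS25}; see also arXiv:2612.46695 for sharp online rates. Those bounds concern the issued forecast. Here the calibrated forecast may depend on the outcome, and we give a direct proof that allows for this.

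\section{Discussion}\label{sec:disc}

The passage from in-sample to out-of-sample calibration does not depend on exchangeability. Under stationarity, it is enough that the recently issued bands contain an in-sample calibrated fit, and a forecaster can always arrange this. The thickness then reflects how stable the fit has been over time, in addition to the amount of training data.

Two rates remain open. On iid data, our binning bands have the order of the sampling error of the fit, up to a logarithm, which is larger than the order $1/n$ of the exchangeable construction. We do not know how thin a band can be on iid data while remaining valid for auto-calibration under stationarity. We also do not know the correct power of the logarithm in Theorem \ref{thm:limits}(ii), or whether isotonic calibration admits a polynomial rate there. The results are theoretical, and the practical choice of the radius would need an empirical study.

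\appendix

\section{Proofs}\label{app:proofs}

We work on the sequence space of $(Z_t)$, with its measure-preserving shift $S$. For a function $V$ of the data, we write $V_t=V\circ S^t$. The first lemma assigns weights to a family of windows so that every time point is covered with total weight one.

\begin{lemma}\label{lem:cover}
Let $k$ be measurable with values in $\{0,\dots,m\}$, and let $I_t=[t-k_t,t]$. There is a measurable $w$ with values in $[0,1]$ such that
\begin{equation}\label{eq:unity}
\sum_{j=0}^m w_j\one\{k_j\ge j\}=1\quad\text{almost surely.}
\end{equation}
Moreover, for every bounded measurable $V$,
\begin{equation}\label{eq:transport}
\E V=\E\Big[w\sum_{s\in I_0}V_s\Big],\qquad\text{and in particular}\qquad\E\big[w\,|I_0|\big]=1.
\end{equation}
\end{lemma}

\begin{proof}
For $N\in\mathbb Z$, set $\tau_0=N$ and $\tau_{i+1}=\tau_i-k_{\tau_i}-1$. The windows $I_{\tau_0},I_{\tau_1},\dots$ partition $(-\infty,N]$. Let $e_t^N$ be the indicator that $t$ is one of the $\tau_i$, and note that $e_t^N=e_0^{N-t}\circ S^t$. For $N\ge0$, exactly one of these windows contains $0$, so
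\[
\sum_{j=0}^m e_j^N\one\{k_j\ge j\}=1.
\]
Let $w^{(q)}=q^{-1}\sum_{N=0}^{q-1}e_0^N$. Then $w^{(q)}\circ S^j=q^{-1}\sum_{N=j}^{j+q-1}e_j^N$, which differs from $q^{-1}\sum_{N=0}^{q-1}e_j^N$ by at most $j/q$. Hence $w^{(q)}$ satisfies \eqref{eq:unity} up to an error of at most $m^2/q$. A subsequence of $(w^{(q)})$ converges weakly in $L^2$ to some $w$ with values in $[0,1]$. The left side of \eqref{eq:unity} is a bounded linear function of $w$ from $L^2$ to $L^2$, and is therefore weakly continuous. This proves \eqref{eq:unity}.

Now multiply \eqref{eq:unity} by $V$, take expectations, and shift the $j$-th term by $-j$. This gives $\E V=\sum_{j=0}^m\E[w\one\{k\ge j\}V_{-j}]$, which is \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By stationarity, almost surely every window $I_t=[t-k_t,t]$ is covered. Let $w$ be as in Lemma \ref{lem:cover}. Given the data, draw $J\in\{0,\dots,m\}$ with probabilities $w_j\one\{k_j\ge j\}$. Then $0\in I_J$, so $F^*=G_0^{I_J}$ is well defined and belongs to $\Pi_0$. Shifting the $j$-th term by $-j$, we obtain
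\begin{align*}
\E\,\psi(F^*,X_0,Y_0)
&=\sum_{j=0}^m\E\Big[w_j\one\{k_j\ge j\}\,\psi\big(G_0^{I_j},X_0,Y_0\big)\Big]\\
&=\sum_{j=0}^m\E\Big[w\one\{k\ge j\}\,\psi\big(G_{-j}^{I_0},X_{-j},Y_{-j}\big)\Big]
=\E\Big[w\sum_{s\in I_0}\psi\big(G_s^{I_0},X_s,Y_s\big)\Big].
\end{align*}
The last sum is at most zero by the in-sample inequality, and $w\ge0$.
\end{proof}

The next lemma bounds the average effect on the fit of perturbing the empirical distribution.

\begin{lemma}\label{lem:modulus}
Let $P$ be an empirical distribution and $\delta>0$. For $x$ occurring in $P$, let $\Gamma_x$ be the envelope of the CDFs $G_x^Q$ with $d(P,Q)\le\delta$. For binning with $K$ intervals, $\E_P\thk(\Gamma_X)\le4K\delta$. For IDR, $\E_P(\Gamma_X^u(y)-\Gamma_X^\ell(y))\le4\sqrt{12\delta}$ for every $y$.
\end{lemma}

\begin{proof}
For a bin $J$, let $p,p'$ be the probabilities of $J\times\R$ under $P,Q$, and let $b,b'$ be those of $J\times(y,\infty)$. Then
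\[
\Big|\frac{b'}{p'}-\frac bp\Big|=\Big|\frac{b'-b}{p}+\frac{b'}{p'}\,\frac{p-p'}{p}\Big|\le\frac{2\delta}p.
\]
The thickness in this bin is thus at most $4\delta/p$. Averaging over the bins proves the first claim.

For IDR, fix $y$ and write $g_Q(x)=1-G_x^Q(y)$. We use the following property of isotonic regression \citep[Section 1.4]{RWD88}. The average response is at least $\theta$ on any nonempty intersection of $\{g_Q\ge\theta\}$ with a lower set. It is at most $\theta$ on any nonempty intersection of $\{g_Q\le\theta\}$ with an upper set.

Let $\lambda\in(0,1]$. Call $x$ \emph{bad} if $g_Q(x)\ge\theta:=g_P(x)+\lambda$ for some $Q$ with $d(P,Q)\le\delta$. For such $x$ and $Q$, let $x_0\le x$ be the smallest covariate in $Q$ with $g_Q(x_0)\ge\theta$. Let $x_1\ge x$ be the largest covariate in $P$ with $g_P(x_1)\le\theta-\lambda/2$. With $J=[x_0,x_1]$,
\[
(\theta-\lambda/2)P(X\in J)+\delta\ \ge\ Q(X\in J,Y>y)\ \ge\ \theta\,Q(X\in J)\ \ge\ \theta P(X\in J)-\delta.
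\]
Therefore
\begin{equation}\label{eq:bad}
P\big(X\ge x,\ g_P(X)\le g_P(x)+\lambda/2\big)\le P(X\in J)\le4\delta/\lambda.
\end{equation}
Divide $[0,1]$ into $\lceil2/\lambda\rceil\le3/\lambda$ intervals of length at most $\lambda/2$, and group the covariates by the interval that contains their value of $g_P$. Applying \eqref{eq:bad} to the smallest bad point in each group shows that the bad points have probability at most $12\delta/\lambda^2$. Hence
\[
\E_P\Big[\sup_Qg_Q(X)-g_P(X)\Big]\le\int_0^1\min\{1,12\delta/\lambda^2\}\diff\lambda\le2\sqrt{12\delta}.
\]
The same argument with the orders reversed bounds the downward deviation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binidr}]
\emph{Validity.} We show that $I_t=[t-a_t,t]$ is always covered. There is no alarm in $(t-a_t,t]$. So, for $s\in I_t$, we have $\sigma_s=\sigma_t$, $A_t\le A_s$, $a_s\le a_t$ and $s-a_s\le t-a_t$. If $a_s=0$, there is nothing to prove. Otherwise, $I'=[s-a_s,t-1]$ has length at most $2m$ and contains both $[s-a_s,s-1]$ and $[t-a_t,t-1]$. Applying \eqref{eq:A} twice and adding the case $Z_t$ gives
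\begin{equation}\label{eq:inball}
d\big(\Ph_{[s-a_s,s-1]},\Ph_{I_t}\big)\le\sqrt{A_t/a_s}+\sqrt{A_t/a_t}+\frac1{a_t+1}\le r_s.
\end{equation}
Thus $G_s^{I_t}\in\Pi_s$, and Theorem \ref{thm:main} applies.

\emph{Reduction to the radius.} Let $\rho>0$. Let $V$ be $\one\{r_0\le\rho\}$ multiplied by $\thk(\Pi_0)$ for binning, or by $\Pi_0^u(y)-\Pi_0^\ell(y)$ for IDR. If $s\in I_0$ and $r_s\le\rho$, then by \eqref{eq:inball} every $Q$ in the definition of $\Pi_s$ is within $2\rho$ of $\Ph_{I_0}$. Lemma \ref{lem:modulus} with $\delta=2\rho$ therefore bounds the average of $V_s$ over $I_0$. By \eqref{eq:transport},
\begin{equation}\label{eq:W}
W_n\le\prob(r_0>\rho)+\begin{cases}8K\rho&\text{for binning,}\\20\sqrt\rho&\text{for IDR.}\end{cases}
\end{equation}

\emph{Frequency of alarms.} If there is an alarm at $t$, some pair $I\subseteq I'$ in \eqref{eq:A} has a value larger than $A_t/2\ge A_{t-1}$. This pair was not available at time $t-1$, so $I'$ contains $t-1$ and lies in $[t-2m,t-1]$. It remains available until time $t+2m$, and hence $A_{t'}\ge A_t$ for $t\le t'\le t+2m$. It follows that the values of $A$ at successive alarms in $[1,2m]$ at least double, and that none exceeds $A_{2m}$. Their sum is at most $2A_{2m}$. By stationarity,
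\[
\E\big[A_0\one\{\text{alarm at }0\}\big]\le\E A_0/m.
\]
Let $\rho\le1$. The event $r_0>\rho$ means that $a_0<9A_0/\rho^2$. If $a_0=a<m$, then there is an alarm at $-a$ and $A_0\le A_{-a}$. Markov's inequality for the case $a_0=m$, and stationarity for the other cases, give
\begin{equation}\label{eq:tail}
\prob(r_0>\rho)\le\frac{9\,\E A_0}{m\rho^2}+\sum_{a\ge0}\prob\Big(\text{alarm at }0,\ a<\frac{9A_0}{\rho^2}\Big)\le\frac{19\,\E A_0}{m\rho^2}.
\end{equation}

\emph{Part (i).} Let $P^*$ be the law of $Z_0$ under the ergodic component of the process. The sets defining $d$ have finite bracketing numbers under every law, so Birkhoff's theorem gives $d(\Ph_{[-j,-1]},P^*)\to0$ almost surely. Thus $\Delta_m:=\max_{1\le j\le4m}j\,d(\Ph_{[-j,-1]},P^*)=o(m)$ almost surely. Every interval $I\subseteq[-4m,-1]$ satisfies $|I|\,d(\Ph_I,P^*)\le2\Delta_m$. Since $d\le1$, the left side of \eqref{eq:A} at $t=0$ is at most $4\Delta_m$, and so $A_0\le A_*+8\Delta_m$. As $\Delta_m\le4m$, bounded convergence yields $\E A_0/m\to0$. Now let $n\to\infty$ and then $\rho\to0$ in \eqref{eq:W} and \eqref{eq:tail}.

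\emph{Part (ii).} For iid data with law $P$, the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL96} gives $\prob(d(\Ph_I,P)>v)\le8(|I|+1)^3e^{-|I|v^2/32}$. By a union bound, with probability at least $1-C/n$ every interval $I\subseteq[-5m,-1]$ satisfies $|I|\,d(\Ph_I,P)^2\le A_*/4$. On this event, $A_t=A_*$ for all $t\in[-m,0]$, so $a_0=m$. Apply \eqref{eq:W} with $\rho=3\sqrt{A_*/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blackbox}]
Let $N=n+1$ and $M=\lfloor(\log_2N)/16\rfloor$. If $M<2$, the trivial band suffices for a large enough $C$. Let $\mathcal V$ be the set of nondecreasing vectors in $\{0,1/M,\dots,1\}^{M-1}$, so that $|\mathcal V|\le4^M$. We first define bands along an arbitrary sequence of $N$ cases. Let $b_t\in\mathcal V$ be the vector $(F_t(j/M))_{j}$ rounded down, and let $z_t=(\one\{Y_t\le j/M\})_{j}$, where $1\le j<M$.

\emph{Choice of bins.} For a probability vector $\pi$ on $\mathcal V$ and a nondecreasing binary vector $z$, define $\gamma(\pi,z)$ to be the vector with components
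\[
\pi(v)\big(\pm(z_j-v_j)-1/M\big),\qquad v\in\mathcal V,\quad 1\le j<M,
\]
with both signs included. Then $\|\gamma(\pi,z)\|_2^2\le2(M-1)(1+M^{-2})\le2M$. If $z$ is random and $\pi$ is the point mass at $\E z$ rounded down, all components of $\E\gamma(\pi,z)$ are nonpositive. By the minimax theorem, for every vector $\theta\ge0$ there is thus a $\pi$ with $\langle\theta,\gamma(\pi,z)\rangle\le0$ for all $z$.

At time $t$, let $\Sigma$ be the sum of $\gamma(\pi_s,z_s)$ over $s<t$ with $b_s=b_t$, and choose $\pi_t$ in this way for the positive part $\theta=\Sigma_+$. Then
\[
\|(\Sigma+\gamma(\pi_t,z_t))_+\|_2^2\le\|\Sigma_++\gamma(\pi_t,z_t)\|_2^2\le\|\Sigma_+\|_2^2+2M.
\]
So no component of any of these sums ever exceeds $\sqrt{2MN}$. Give case $t$ the weight $\lambda_t(b,v)=\one\{b_t=b\}\pi_t(v)$ in the bin $(b,v)$, and put $\Lambda_t=\sum_{s\le t}\lambda_s$. For each bin of positive total weight, the weighted empirical CDF $G_{b,v}$ of $Y_1,\dots,Y_N$ satisfies
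\begin{equation}\label{eq:blackwell}
|G_{b,v}(j/M)-v_j|\le\frac1M+\frac{\sqrt{2MN}}{\Lambda_N(b,v)},\qquad1\le j<M.
\end{equation}

\emph{The bands.} At time $t$, draw $v$ from $\pi_t$. If $\Lambda_t(b_t,v)\ge M\sqrt{2MN}$, issue the envelope of all CDFs on $[0,1]$ that are within $2/M$ of $v_j$ at each $j/M$. This band has area at most $5/M$. Otherwise issue the trivial band. The band does not depend on $Y_t$, and by \eqref{eq:blackwell} it contains $G_{b_t,v}$. In each of the at most $16^M\le N^{1/4}$ bins, trivial bands receive total weight at most $M\sqrt{2MN}$. The expected area, averaged over $t$, is therefore at most
\begin{equation}\label{eq:area}
5/M+M\sqrt{2M}\,N^{-1/4}\le C/\log n.
\end{equation}

\emph{The rule.} Draw $T$ uniformly from $\{1,\dots,N\}$ and run the construction from time $1-T$, so that time $0$ is its $T$-th step. This rule has memory $n$. By stationarity, the block $(Z_{1-T},\dots,Z_{N-T})$ is independent of $T$. Given the block, the position and the selected bin equal $t$ and $(b,v)$ with probability $\lambda_t(b,v)/N$. Given the block and the selected bin, $Y_0$ thus has CDF $F^*=G_{b,v}$. Hence $F^*$ is auto-calibrated, it lies in $\Pi_0$, and \eqref{eq:area} bounds $\E\area(\Pi_0)$.

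\emph{Accuracy.} Let $F^b$ be the step CDF that equals $b_j$ on $[j/M,(j+1)/M)$, with $b_0=0$. Since the CRPS is proper, conditioning on the block and the bin gives $\E\crps(F^*,Y_0)\le\E\crps(F^b,Y_0)$. Moreover, $\int_0^1|F^b-F_0|\le2/M$ and $\int_0^1|H-F^*|\le\area(\Pi_0)$. The CRPS is $2$-Lipschitz in this distance, so the excess score of $H$ over $F_0$ is at most $4/M+2\,\E\area(\Pi_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:universal}]
We use a theorem of \citet{Algoet92}; see also \citet{MYG96}. For any Polish state space, there are estimators based on the last $q$ values of a process that, for every stationary ergodic process, almost surely converge weakly as $q\to\infty$ to the conditional law of the next value given the infinite past. Apply this to the process $(Y_t,X_{t+1})$ with $q=\lfloor n/2\rfloor$, and let $F_t$ be the estimated CDF of $Y_t$. By bounded convergence, $\E\int_0^1(F_0-F^\circ)^2\to0$.

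Apply Theorem \ref{thm:blackbox} with memory $n-q$ to the stationary process $(F_t,Y_t)$. Let $H\in\Pi_0$ be a CDF chosen as a function of the band. For $H$, and likewise for $F_0$, we have
\[
\E\crps(H,Y_0)-\E\crps(F^\circ,Y_0)=\E\int_0^1(H-F^\circ)^2.
\]
So the right side tends to zero. Together with $\E\area(\Pi_0)\to0$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}(i)]
For the upper bound, draw $T$ uniformly from $\{1,\dots,n+1\}$ and set
\[
\Pi_0^\ell(y)=\frac1{n+1}\sum_{s=1-T}^{-1}\one\{Y_s\le y\},\qquad\Pi_0^u(y)=\Pi_0^\ell(y)+\frac{n+2-T}{n+1}.
\]
This band contains the empirical CDF of the $n+1$ outcomes starting at time $1-T$. That block is independent of $T$, so its empirical CDF is auto-calibrated for $Y_0$. The expected thickness is $(n+2)/(2(n+1))$.

For the lower bound, it suffices to consider a rule that is valid for quantile calibration. Let $N>n$ and $0<\varepsilon\le1/2$. Fix $U_1,\dots,U_N\in[0,1]$, set $y_t=1-\sum_{s\le t}\varepsilon^sU_s$, and repeat $y_1,\dots,y_N$ periodically with a uniform phase, as in Remark \ref{rem:converse}. Let $F^*\in\Pi_0$ be quantile calibrated, with quantiles $q_\alpha$.

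Since $\prob(F^*(Y_0)<\alpha)=\prob(Y_0<q_\alpha)\le\alpha$ for all $\alpha$, we have $\E F^*(Y_0)\ge1/2$. Since $\prob(Y_0\le q_\alpha\mid q_\alpha)\ge\alpha$ and $Y_0\ge y_N$, we also have $q_\alpha\ge y_N$ almost surely for all rational $\alpha$. Thus $F^*$ and $\Pi_0^\ell$ vanish below $y_N$, and in particular at $y_t-3\varepsilon^{t+1}$. Writing $\Pi_{(t)}$ for the band issued when $Y_0$ is the $t$-th element of the cycle, we obtain
\begin{equation}\label{eq:half}
\frac12\le\frac nN+\frac1N\sum_{t=n+1}^N\E\Big[\Pi_{(t)}^u(y_t)-\Pi_{(t)}^\ell(y_t-3\varepsilon^{t+1})\Big].
\end{equation}
Now average \eqref{eq:half} over independent uniform $U_1,\dots,U_N$. For $t>n$, the band $\Pi_{(t)}$ is determined by the seed and $U_1,\dots,U_{t-1}$. Given these, $y_t$ has a density bounded by $\varepsilon^{-t}$. The width of a band exceeds its thickness at only countably many points, so $\Pi_{(t)}^u(y_t)-\Pi_{(t)}^\ell(y_t)\le\thk(\Pi_{(t)})$ almost surely. Also, $\int(\Pi^\ell(y)-\Pi^\ell(y-h))\diff y\le h$ for every band and every $h>0$, which gives
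\[
\E\big[\Pi_{(t)}^\ell(y_t)-\Pi_{(t)}^\ell(y_t-3\varepsilon^{t+1})\big]\le3\varepsilon.
\]
Hence $1/2\le n/N+3\varepsilon+\sup\E\thk(\Pi_0)$. Let $N\to\infty$ and $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}(ii)]
The upper bound follows from Theorem \ref{thm:blackbox}. The minimax area is nonincreasing in $n$, so we may take $n$ large in the lower bound. Fix a valid rule with worst-case expected area $a$, and set
\[
D=\lceil2\log_2n\rceil,\qquad N=2^D,\qquad\nu=512D(D+1),\qquad M=2D\nu.
\]

\emph{The processes.} For $1\le j\le D$, a \emph{node of level $j$} is one of the $2^j$ dyadic subintervals of $\{0,\dots,N-1\}$ of length $2^{D-j}$. Let $u_j(t)$ be the node of level $j$ that contains $t$. Attach independent uniform vectors $\xi_u\in\{-1,1\}^\nu$ to the nodes. Label the outcomes $1/M,2/M,\dots,1$ by the triples $(j,i,\epsilon)$ with $j\le D$, $i\le\nu$ and $\epsilon=\pm1$. Define probability vectors
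\[
p_t(j,i,\epsilon)=\frac1{D\nu}\one\{\epsilon=\xi_{u_j(t)}(i)\}.
\]
Let $T$ be uniform on $\{0,\dots,N-1\}$. Given $\xi$ and $T$, let the $Y_s$ be independent with laws $p_{(T+s)\bmod N}$. For each of the finitely many values of $\xi$, this process is stationary. We can therefore choose $F^*\in\Pi_0$ that is auto-calibrated conditionally on $\xi$. It is almost surely supported on the $M$ outcomes, and we denote its probability vector by $g$.

\emph{A statistic that detects the future.} The set $\{t,\dots,N-1\}$ is the disjoint union of a family $R(t)$ of at most $D+1$ nodes, with at most two of each level. Define
\[
\phi_t(j,i,\epsilon)=D\,\epsilon\sum_{u\in R(t)\text{ of level }j}\xi_u(i),\qquad\text{so that }\|\phi_t\|_\infty\le2D.
\]
With $|u|$ denoting the level of $u$,
\[
\langle p_s,\phi_t\rangle=\frac1\nu\sum_{u\in R(t)}\langle\xi_u,\xi_{u_{|u|}(s)}\rangle.
\]
A node of $R(t)$ that contains $s$ contributes $1$. There is exactly one such node if $s\ge t$, and none otherwise. Given the vectors at the nodes containing $s$, the other terms form $1/\nu$ times a sum of at most $(D+1)\nu$ independent signs. By Hoeffding's inequality, this exceeds $1/8$ in absolute value with probability at most $2e^{-4D}$. A union bound over the $4^D$ pairs shows that, with probability at least $1-2e^{-2D}$,
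\begin{equation}\label{eq:order}
\langle p_s,\phi_t\rangle\ge\one\{s\ge t\}-1/8\quad\text{for all }s,t.
\end{equation}

\emph{A forecast that does not see the outcome.} For $1\le l<M$, let $c_l$ be the average of $\Pi_0^\ell$ over $[l/M,(l+1)/M)$, and let $c_0=0$ and $c_M=1$. Then $h=(c_l-c_{l-1})_{l=1}^M$ is a probability vector determined by the band. Since $F^*$ is constant on each of these intervals and lies in $\Pi_0$,
\begin{equation}\label{eq:delta}
\delta:=\E\|g-h\|_1\le2Ma.
\end{equation}
If $T=t\ge n$, the outcomes $Y_{-n},\dots,Y_{-1}$ involve only nodes that contain a time before $t$. No such node belongs to $R(t)$. So $h$ is then independent of $\phi_t$, which has mean zero, and
\begin{equation}\label{eq:blind}
\E\langle h,\phi_T\rangle\le2Dn/N.
\end{equation}

\emph{Approximate calibration of $h$.} Let $\eta=1/(16DM)$, and let $\zeta$ be uniform on $[0,1]^M$ and independent of everything else. For $v\in\R^M$, define its grid cell by $\kappa(v)=\lfloor v/\eta+\zeta\rfloor$, coordinatewise. Then $\prob(\kappa(g)\ne\kappa(h))\le\delta/\eta$. Let $e$ be the indicator vector of $Y_0$, and let $\mathcal F=\sigma(\kappa(h),\xi,\zeta)$. For any measurable $\chi$ with values in $[-1,1]^M$, auto-calibration gives
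\[
\E\big\langle\chi(\kappa(g),\xi,\zeta),\,e-g\big\rangle=0.
\]
Replacing $g$ by $h$ in both places changes the left side by at most $4\delta/\eta+\delta\le5\delta/\eta$. Taking the supremum over $\chi$ gives $\E\|\E[e-h\mid\mathcal F]\|_1\le5\delta/\eta$. A cell has $\ell_1$-diameter $M\eta$, so
\begin{equation}\label{eq:approx}
\E\big\|\E[e\mid\mathcal F]-h\big\|_1\le5\delta/\eta+M\eta.
\end{equation}
Furthermore, $Y_0$ is independent of $(h,\zeta)$ given $(T,\xi)$, and hence $\E[e\mid\mathcal F]=\E[p_T\mid\mathcal F]$.

\emph{Symmetry between past and future.} Given all variables so far, draw $T'$ from the conditional law of $T$ given $\mathcal F$. The pair $(T,T')$ is exchangeable, so $\prob(T'\ge T)\ge1/2$. By \eqref{eq:order} and the bound $|\langle p_s,\phi_t\rangle|\le D+1$,
\[
\E\langle p_{T'},\phi_T\rangle\ge3/8-2(D+2)e^{-2D}.
\]
On the other hand, \eqref{eq:blind} and \eqref{eq:approx} give
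\[
\E\langle p_{T'},\phi_T\rangle=\E\big\langle\E[e\mid\mathcal F],\phi_T\big\rangle\le\frac{2Dn}N+\frac{10D\delta}\eta+\frac18.
\]
Since $N\ge n^2$, for large $n$ these inequalities force $10D\delta/\eta\ge1/8$. With \eqref{eq:delta}, we conclude that $a\ge1/(2560D^2M^2)\ge c/(\log n)^8$.
\end{proof}

\end{document}
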